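# On the Nonexistence of an Optimal Signal Dimension for a Class of LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Yüksel, Başar and Langbort proved that a large class of LQG teams, including the multidimensional Gaussian test channel, has optimal solutions in every fixed finite dimension. We show that existence can fail when the dimension of a signal is also optimized. An encoder maps a scalar source $X$ to a signal $U\in\mathbb R^n$, a decoder observes $U$ in standard Gaussian noise, and the cost is $\lambda|U|^2+(X-\hat X)^2+\mu|U-\hat U|^2$. Let $J_n$ be the optimal cost and $J_\infty=\inf_nJ_n$. For a standard Gaussian source, $0<\lambda<1$ and $\mu>2\lambda/\sqrt{1-\lambda}$, every additional dimension strictly lowers $J_n$, and $\log\log\frac1{J_n-J_\infty}$ is of exact order $n$. For this source and all $\lambda>0$, $\mu\ge0$, the doubly exponential upper bound on the gap still holds, and $J_\infty$ is attained by a signal in $\ell^2$. Within a one-parameter family of sources, again for all $\lambda>0$ and $\mu\ge0$, some finite dimension is optimal when the tails are lighter than Gaussian, and none is when they are heavier.

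## 1. Introduction

In a team with non-classical information, an agent can use its action to communicate with agents who act later. The resulting optimization problem is generally not convex, even when the system is linear, the cost is quadratic and the noise is Gaussian (LQG). Optimal strategies are rarely known, so their existence has to be established indirectly.

Gupta, Yüksel, Başar and Langbort [5] did this for a large class of LQG teams. In Section 7.3 of [5], they point out that their theorem needs no relation between the dimensions of the source and of the transmitted signal. An optimal way of sending a Gaussian scalar thus exists for every number $n$ of channel dimensions. Their cost charges for the energy of the signal but not for $n$. It is then natural to ask whether the theorem remains true when the designer also chooses $n$. For linear strategies the answer is yes, since a linear image of a scalar occupies a single dimension.

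In this paper, we study the question for a two-agent team with cost
$$\lambda|U|^2+(X-\hat X)^2+\mu|U-\hat U|^2,\qquad \lambda>0,\quad\mu\ge0 .$$
The first two terms are the cost of the Gaussian test channel. The third is the second-stage cost of Witsenhausen's counterexample. Write $J_n$ for the optimal cost in dimension $n$ and $J_\infty$ for its limit. Our main result is that if $X$ is standard Gaussian, $\lambda<1$ and $\mu>2\lambda/\sqrt{1-\lambda}$, then
$$\exp\big(-e^{Cn}\big)\ \le\ J_n-J_{n+1}\ \le\ J_n-J_\infty\ \le\ 8\exp\big(-\tfrac13e^{c\lambda(n-1)}\big)\qquad(n\ge1).\tag{1.1}$$
Here $C$ depends on $\lambda$ and $\mu$, and $c>0$ is absolute. Thus no finite dimension is optimal, and the two sides of (1.1) show that the loss is doubly exponentially small in $n$.

Three further results, valid for all $\lambda>0$ and $\mu\ge0$, place this example at the boundary of existence.

1. For the Gaussian source, the upper bound in (1.1) holds, and $J_\infty$ is attained if the signal may take values in $\ell^2$.
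2. Let $X=Z(1+Z^2)^{(\alpha-1)/2}$ with $Z$ standard Gaussian. If $0<\alpha<1$, then a finite dimension is exactly optimal.
3. For the same family with $1<\alpha\le2$, the lower bound in (1.1) holds, so no finite dimension is optimal.

We do not decide whether a finite dimension is optimal for the Gaussian source when $\lambda<1$ and $\mu\le2\lambda/\sqrt{1-\lambda}$. This range includes $\mu=0$.

### 1.1. Previous Work

Witsenhausen [13] proved that his scalar counterexample has an optimal solution, and Wu and Verdú [15] gave another proof through optimal transport. Bansal and Başar [2] placed that problem and the Gaussian test channel in a common two-agent family. The general theorem of [5] combines Witsenhausen's static reduction [14] with a tightness argument. Saldi [8] and Yüksel [16] later weakened its regularity hypotheses. These results need compactness or tightness in a fixed action space, which an energy bound does not supply when the dimension is unrestricted.

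The case $\mu=0$ is known in information theory as zero-delay source-channel coding. Akyol et al. [1] derived first-order optimality conditions for fixed dimensions. With unrestricted bandwidth, the distortion has mainly been studied as the energy tends to infinity; see Burnashev [3] and Sevinç and Tuncel [9]. We know of no earlier result on whether a finite bandwidth attains the unrestricted optimum for a continuous source, apart from the regime in which it is optimal to send nothing.

The closest precedent for our tail threshold comes from quantization. Chou and Betts [4] and György, Linder, Chou and Betts [6] studied Lagrangian-optimal entropy-constrained quantizers under squared error. They showed that these have finitely many codewords for tails lighter than Gaussian, and infinitely many for heavier tails. Lemma 4.1 below adapts the idea of giving a remote tail cell its own codeword. The rare, large signals that it uses are a form of flash signaling [11]. Counting codewords does not settle our question, however, because even a one-dimensional encoder can use a continuum of signals.

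### 1.2. Outline of the paper

Section 2 defines the team. Section 3 bounds the number of dimensions used by an optimal encoder, and Section 4 proves the lower bound. Section 5 establishes existence in $\ell^2$. Section 6 contains examples and Section 7 concludes. The longer proofs of lemmas are in the appendices.

### 1.3. Notation

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $x_+=\max\{x,0\}$ for a real number $x$. The standard Gaussian law on $\mathbb R$ is $\gamma$, and its distribution function is $F$. The standard Gaussian density on $\mathbb R^n$ is $\eta$.

The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$. They are absolute in Section 3 and its appendices. Elsewhere they may depend on $\alpha,\lambda,\mu$.

## 2. Problem Formulation

Let $Z$ have law $\gamma$. The source is $X=\chi(Z)$, where $\chi$ is continuous and nondecreasing and $0<\sigma^2:=\mathbb EX^2<\infty$. We mostly take
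$$\chi_\alpha(z)=z(1+z^2)^{(\alpha-1)/2},\qquad 0<\alpha\le2 .$$
Then $\log\mathbb P\{|X|>x\}\sim-x^{2/\alpha}/2$, and $\alpha=1$ is the Gaussian source. We have
$$|\chi_\alpha(z)|\le(1+z^2)^{\alpha/2},\qquad 0<\chi_\alpha'(z)\le2(1+z^2)^{(\alpha-1)/2}.\tag{2.1}$$

### 2.1. Information Structure and Strategies of the Agents

In Team $\mathbf{DT}_n$, Agent 1 observes $Z$ and chooses $U=s(Z)\in\mathbb R^n$. Agent 2 observes only
$$Y=U+W,$$
where $W\sim N(0,I_n)$ is independent of $Z$. It chooses $\hat X=g(Y)\in\mathbb R$ and $\hat U=h(Y)\in\mathbb R^n$. The encoder $s$ and the decoder $(g,h)$ are arbitrary Borel maps. The *rank* of $s$ is the dimension of the smallest linear subspace that contains $U$ almost surely.

### 2.2. Expected Cost Functional of the Team

For $\lambda>0$ and $\mu\ge0$, define
$$J_n=\inf_{s,g,h}\ \mathbb E\Big[\lambda|U|^2+(X-g(Y))^2+\mu|U-h(Y)|^2\Big].\tag{2.2}$$
An extra coordinate can be left unused, so $J_{n+1}\le J_n\le\sigma^2$. Put $J_\infty=\lim_nJ_n$ and $J_0=\operatorname{Var}X$.

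We use the following case of the theorem of [5].

**Theorem 2.1** ([5, Theorem 6.1]). *Consider a sequential team with finitely many agents and Euclidean spaces. Suppose each agent observes only a linear function of Gaussian primitive variables and earlier actions, plus its own independent nondegenerate Gaussian noise. Let the cost be $\sum_i(u^i-p^i)^{\mathsf T}R^i(u^i-p^i)$, where $R^i$ is positive definite and $p^i$ is a continuous function of the primitive variables and of earlier observations and actions. If some strategy has finite expected cost, then an optimal deterministic strategy exists.*

This applies to $\mathbf{DT}_n$, with $Z$ as the observation noise of Agent 1, $p^1=0$ and $p^2=(\chi(z),u)$. When $\mu=0$, the action $\hat U$ is omitted. Hence (2.2) is attained.

From now on, $s$ denotes an optimal encoder. For every $y\in\mathbb R^n$, set
$$\Lambda(y)=\log\mathbb E\,e^{\langle y,U\rangle-|U|^2/2},\qquad
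\pi_y(dz)=e^{\langle y,s(z)\rangle-|s(z)|^2/2-\Lambda(y)}\gamma(dz).\tag{2.3}$$
The measure $\pi_y$ is the conditional law of $Z$ given $Y=y$. We always use the optimal decoder
$$g(y)=\int\chi\,d\pi_y,\qquad h(y)=\int s\,d\pi_y,$$
and we keep this definition of $h$ when $\mu=0$. The cost of sending $u$ when the source equals $x$, and its infimum, are
$$Q(x,u)=\lambda|u|^2+\mathbb E\big[(x-g(u+W))^2+\mu|u-h(u+W)|^2\big],\qquad V(x)=\inf_uQ(x,u).$$
Where $Q$ is finite, let $G(u)=\mathbb E\,g(u+W)$.

**Lemma 2.2.**

1. *$Q(X,U)=V(X)$ almost surely, $\mathbb EU=0$, and $\lambda\mathbb E|U|^2\le\sigma^2$.*
2. *The function $\sqrt V$ is 1-Lipschitz. There is $u_0$ with $Q(x,u_0)\le(|x|+4\sigma)^2$ for all $x$. In particular, $\sqrt\lambda\,|U|\le|X|+4\sigma$ almost surely.*
3. *The function $\Psi(x)=(x^2-V(x))/2$ is convex, and $G(U)$ is almost surely a subgradient of $\Psi$ at $X$.*

*Proof.* See Appendix A. □

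### 2.3. Solution Approach and the Proof Program

1. For the upper bound, first-order optimality bounds the rank by $1/\lambda$ times the squared Hilbert–Schmidt norm of a conditional covariance operator. We estimate this norm in a Haar basis, by letting one half of a source interval imitate the signals of the other half.
2. For the lower bound, we suppose that one more dimension gives almost no gain. This bounds $V$ far into the tail. Alternating between the channel and the posterior then produces a special point of $\mathbb R^n$ at each of many scales. The directions of these points are too weakly correlated to fit in $\mathbb R^n$.
3. For existence in $\ell^2$, the estimates of the first step supply the missing tightness.

## 3. Upper Bounds on the Rank of Optimal Encoders

### 3.1. Auxiliary Results

In this subsection, $\chi$ is bounded, so $U$ is bounded by Lemma 2.2. Put $\xi=(\chi,\sqrt\mu\,s)$ and $\hat\xi=(g,\sqrt\mu\,h)$. The two estimation terms in (2.2) add up to $|\xi(Z)-\hat\xi(Y)|^2$. For $f\in L^2(\gamma)$, define
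$$Tf(y)=\int\big(\xi(z)-\hat\xi(y)\big)f(z)\,\pi_y(dz),\qquad \|Tf\|_2^2=\mathbb E|Tf(Y)|^2 .$$
This is a bounded linear operator. Let $\mathcal S=\{\langle\omega,s\rangle:\omega\in\mathbb R^n\}\subset L^2(\gamma)$. Its dimension is the rank of $s$.

**Lemma 3.1.** *Every $f\in\mathcal S$ satisfies $\|Tf\|_2^2\ge\lambda\|f\|_2^2$.*

*Proof.* Let $f=\langle\omega,s\rangle$ with $|\omega|=1$. Differentiating (2.3) gives the classical identity $\partial_\omega\hat\xi=Tf$ (cf. [7]). Replace $s$ by $s+tf\omega$ and keep the decoder fixed. The integrand of the cost and its derivative in $t$ are bounded for $|t|\le1$. The derivative of the expected cost vanishes at $t=0$, which gives
$$\lambda\|f\|_2^2+\mu\,\mathbb E\operatorname{Var}(f(Z)\mid Y)
=\mathbb E\big[f(Z)\langle\xi(Z)-\hat\xi(Y),Tf(Y)\rangle\big]=\|Tf\|_2^2 .\qquad\square$$

Call $A=F^{-1}\big((i2^{-k},(i+1)2^{-k}]\big)$, for $0\le i<2^k$, a *dyadic interval of level $k$*. Let $A_-$ and $A_+$ be its left and right halves, which have equal probability. The Haar functions
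$$\psi_A=(\mathbf 1_{A_+}-\mathbf 1_{A_-})/\sqrt{\gamma(A)}$$
form an orthonormal basis of the mean-zero functions in $L^2(\gamma)$.

Given $A$, let $Z_-,Z_+$ be independent with laws $\gamma(\cdot\mid A_-)$ and $\gamma(\cdot\mid A_+)$, and put $X_\pm=\chi(Z_\pm)$. Let $\nu$ be Lebesgue measure plus $4\Psi''$, where $\Psi''$ is the second derivative of $\Psi$ as a measure. The next lemma uses global optimality of the encoder.

**Lemma 3.2.** *For every dyadic interval $A$,*
$$\|T\psi_A\|_2^2\le\mathbb E\big[(X_+-X_-)\,\nu([X_-,X_+])\big].$$

*Proof.* See Appendix B. □

**Lemma 3.3.** *Let $r$ be the rank of $s$. Then $J_r=J_n$, and for every finite family $\mathcal C$ of dyadic intervals,*
$$r\le|\mathcal C|+\frac1\lambda\sum_{A\notin\mathcal C}\|T\psi_A\|_2^2 .$$

*Proof.* After a rotation, the last $n-r$ coordinates of $Y$ are independent noise, and the conditional means do not depend on them. Hence $J_r=J_n$.

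The elements of $\mathcal S$ have mean zero. Those orthogonal to every $\psi_A$ with $A\in\mathcal C$ form a subspace of dimension at least $r-|\mathcal C|$, contained in the closed span of the other Haar functions. Extend an orthonormal basis of this subspace to one of that span. The bound follows from Lemma 3.1, because the Hilbert–Schmidt norm does not depend on the basis. □

To treat unbounded sources, we clip them. Define $t_j$ by $\mathbb P\{Z>t_j\}=2^{-j}$ for $j\ge1$, and let
$$X^L=\chi_\alpha\big(\max\{-t_L,\min\{Z,t_L\}\}\big).$$

**Lemma 3.4.** *Let $0<\alpha\le1$ and $L\ge2$. For the source $X^L$,*
$$\sum_{A\ne\mathbb R}\|T\psi_A\|_2^2\le C\sum_{0\le k\le\log_2L}2^{k(\alpha-1)} .$$
*For $2\le M\le L$, the sum over the intervals $A\subset[-t_M,t_M]$ satisfies the same bound with $M$ in place of $L$.*

*Proof.* See Appendix C. □

### 3.2. Exact and Approximate Attainment in Finite Dimension

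**Theorem 3.5.** *There are absolute constants $c,C>0$ such that the following hold for $X=\chi_\alpha(Z)$ and all $\lambda>0$, $\mu\ge0$.*

1. *If $0<\alpha<1$, then $J_n=J_\infty$ for every $n\ge1+C/((1-\alpha)\lambda)$.*
2. *If $\alpha=1$, then $J_n-J_\infty\le8\exp\big(-\frac13e^{c\lambda(n-1)}\big)$ for every $n\ge1$.*

*Proof.* Let $J_n^L$ be the optimal cost for the source $X^L$. The square root of the cost of a fixed strategy is an $L^2$ norm, so
$$\big|\sqrt{J_n}-\sqrt{J_n^L}\big|\le\|X-X^L\|_2\qquad(1\le n\le\infty).\tag{3.1}$$
We apply Lemmas 3.3 and 3.4 with $\mathcal C=\{\mathbb R\}$.

If $\alpha<1$, every optimal encoder for $X^L$, in every dimension, has rank at most $1+C/((1-\alpha)\lambda)$. Thus $J_n^L=J_\infty^L$ for the stated values of $n$. Letting $L\to\infty$ in (3.1) proves Part 1.

If $\alpha=1$, the rank is at most $1+(\log L)/(c\lambda)$ for an absolute $c>0$. Take $L=\lfloor e^{c\lambda(n-1)}\rfloor$. If $L=1$, the assertion follows from $J_n\le1$. Otherwise $J_n^L=J_\infty^L$. Since $\mathbb E[(Z-t)^2\mid Z>t]\le1$ for $t\ge0$, we have $\|X-X^L\|_2^2\le2^{1-L}$. Therefore
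$$J_n-J_\infty\le2\big(\sqrt{J_n}-\sqrt{J_\infty}\big)\le4\|X-X^L\|_2\le8\cdot2^{-(L+1)/2}.$$
Part 2 follows because $\frac12\log2>\frac13$. □

## 4. Nonexistence of an Optimal Dimension

Throughout this section, we make the following assumption.

**Assumption 4.1.** The source is $X=\chi_\alpha(Z)$, and one of the following holds:

- (a) $\alpha=1$, $0<\lambda<1$ and $\mu>2\lambda/\sqrt{1-\lambda}$;
- (b) $1<\alpha\le2$, $\lambda>0$ and $\mu\ge0$.

**Remark 4.1.** The restriction $\lambda<1$ in (a) is necessary. For the Gaussian source, the data processing inequality gives $\mathbb E(X-\hat X)^2\ge e^{-\mathbb E|U|^2}$. If $\lambda\ge1$, it follows that $U=0$ is optimal and $J_n=1$ for every $n$. □

### 4.1. Auxiliary Results

A spare dimension can announce that $Z$ is close to a large value $t$, using energy about $t^2$. If the spare dimension is nearly useless, the existing strategy must already do as well.

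**Lemma 4.1.** *There is $C$ such that, if $z\ge C$ and $J_n-J_{n+1}\le e^{-3z^2}$, then*
$$V(\chi_\alpha(t))\le\lambda t^2+Cz^{3/2}\qquad\text{for all }|t|\le2z .$$

*Proof.* See Appendix D. □

Next, define
$$\rho(y)=|y|^2-|y-h(y)|^2-2\Lambda(y),\qquad v(y)=\int|s-h(y)|^2\,d\pi_y .$$

**Lemma 4.2.** *For all $y,y',u\in\mathbb R^n$:*

1. *$\Lambda$ is convex, $\nabla\Lambda=h$, and $-\sigma^2/(2\lambda)\le\Lambda(y)\le|y|^2/2$.*
2. *$\rho(y)\ge0$, $\ \big|\int t\,\pi_y(dt)\big|\le\sqrt{\rho(y)}$, and $\big(\int t^2\,\pi_y(dt)\big)^{1/2}\le1+\sqrt{\rho(y)}$.*
3. *$\rho(y')+|y'-h(y')|^2\le\rho(y)+|y'-h(y)|^2$.*
4. *$\mathbb E\,v(u+W)\le\sqrt n\,\|h(u+W)-u\|_2$.*

*Proof.* By (2.3), the gradient and Hessian of $\Lambda$ are the mean and covariance of $s$ under $\pi_y$. The lower bound on $\Lambda$ follows from Jensen's inequality and Lemma 2.2(1), and the upper bound from completing the square.

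The relative entropy of $\pi_y$ satisfies
$$2D(\pi_y\|\gamma)=2\langle y,h(y)\rangle-\int|s|^2d\pi_y-2\Lambda(y)=\rho(y)-v(y)\le\rho(y).$$
Talagrand's inequality [10] states that the quadratic Wasserstein distance from a law $\pi$ to $\gamma$ is at most $\sqrt{2D(\pi\|\gamma)}$. This gives Part 2.

Part 3 is a rearrangement of $\Lambda(y')\ge\Lambda(y)+\langle h(y),y'-y\rangle$.

By Part 1, $h$ has at most linear growth and $\partial_ih_i\ge0$. Since $v=\operatorname{div}h$, Gaussian integration by parts gives $\mathbb E\,v(u+W)=\mathbb E\langle W,h(u+W)-u\rangle$. The Cauchy–Schwarz inequality yields Part 4. □

The next lemma is the main step. It finds a point of prescribed size that the decoder nearly reproduces, and at which the log-likelihood ratio $\Lambda$ against pure noise is small compared with $|y|^2$.

**Lemma 4.3.** *There are $\beta\in(0,1)$ and $C_*\ge1$, depending only on $\alpha,\lambda,\mu$, with the following property. If $z\ge\max\{C_*,n\}$ and $J_n-J_{n+1}\le e^{-3z^2}$, then some $y\in\mathbb R^n$ satisfies*
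$$z/C_*\le|y|\le C_*z,\qquad|\Lambda(y)|+|y-h(y)|^2\le C_*z^{2-\beta}.$$

*Proof.* See Appendix E. □

### 4.2. Proof of the Lower Bound

**Theorem 4.4.** *Under Assumption 4.1, there is $C=C(\alpha,\lambda,\mu)$ such that*
$$J_n-J_{n+1}\ge\exp\big(-e^{Cn}\big)\qquad\text{for every }n\ge1 .$$
*In particular, no strategy in any finite dimension attains $J_\infty$.*

*Proof.* Put $m=13n$, $R=2C_*^2$ and $z_j=e^{Mn}R^j$ for $0\le j\le m$. The constant $M$ will be chosen large and independent of $n$, so that in particular $z_0\ge\max\{C_*,n\}$. Suppose that $J_n-J_{n+1}\le e^{-3z_m^2}$.

*Step 1: (Weakly correlated directions.)* Apply Lemma 4.3 at the scales $z_1,\dots,z_m$ to obtain $y_1,\dots,y_m$. For $i<j$, the choice of $R$ gives $|y_i|/|y_j|\le2^{i-j}$. Convexity gives $\langle h(y_i),y_j-y_i\rangle\le\Lambda(y_j)-\Lambda(y_i)$, and hence
$$\langle y_i,y_j\rangle\le|y_i|^2+\Lambda(y_j)-\Lambda(y_i)+|y_i-h(y_i)|\,|y_j-y_i|\le|y_i|^2+Cz_m^{2-\beta/2}.$$
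Let $\Gamma$ be the Gram matrix of the unit vectors $y_j/|y_j|$. For $M$ large enough, and for all $i,j$,
$$\Gamma_{ij}\le2^{-|i-j|}+CR^{2m}e^{-\beta Mn/2}\le2^{-|i-j|}+\frac1{4n}.\tag{4.1}$$

*Step 2: (Counting dimensions.)* The matrix $\Gamma$ has trace $m$ and rank at most $n$. Thus $\sum_{i,j}\Gamma_{ij}^2\ge m^2/n$, as in Welch's bound [12]. Also $|\Gamma_{ij}|\le1$ and $\sum_{i,j}\Gamma_{ij}\ge0$. By (4.1),
$$\frac{m^2}n\le\sum_{i,j}|\Gamma_{ij}|\le2\sum_{i,j}(\Gamma_{ij})_+\le6m+\frac{m^2}{2n}.$$
This forces $m\le12n$, a contradiction.

We conclude that $J_n-J_{n+1}>e^{-3z_m^2}$. Since $z_m=e^{(M+13\log R)n}$, the theorem follows. □

Theorems 3.5(2) and 4.4 together prove (1.1).

## 5. Existence of an Optimal Solution in Hilbert Space

In Team $\mathbf{DT}_\infty$, the actions $U,\hat U$ take values in $\ell^2$. The noise $W$ is a sequence of independent standard Gaussian variables, and $Y=U+W\in\mathbb R^{\mathbb N}$. The tightness argument of [5] does not apply, because balls in $\ell^2$ are not compact.

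**Theorem 5.1.** *Let $X$ be standard Gaussian, $\lambda>0$ and $\mu\ge0$. Then $\mathbf{DT}_\infty$ has an optimal deterministic strategy, and its cost is $J_\infty$. Under Assumption 4.1(a), every optimal encoder has infinite rank.*

*Proof. Step 1: (Continuity of the cost.)* For a square-integrable pair $(X,U)$ independent of $W$, let $\mathcal J(X,U)$ be its cost under the conditional mean decoder. We claim that $\mathcal J$ is continuous under $L^2$ convergence $(X_k,U_k)\to(X,U)$.

The root mean square estimation error is 1-Lipschitz in the estimated vector. It therefore suffices to consider the estimation of a fixed bounded vector $\zeta$, for which the estimators can be taken uniformly bounded. The laws of $(\zeta,U_k+W)$ and $(\zeta,U+W)$ differ by at most $\mathbb E|U_k-U|$ in total variation. This proves the claim. Projecting $U$ onto its first $n$ coordinates now shows that the infimum cost of $\mathbf{DT}_\infty$ is $J_\infty$.

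*Step 2: (Tightness.)* By Lemmas 3.3 and 3.4, the clipped source $X^L$ has a finite-dimensional optimal signal $U^L$ with cost $J_\infty^L$. Rotate it so that its coordinate functions $f_1,f_2,\dots$ are orthogonal in $L^2(\gamma)$ and have nonincreasing norms, and pad it with zeros. Then $\|f_j\|_2^2\le1/(\lambda j)$.

Fix $2\le M\le L$. Write $f_j=f_j'+f_j''$, where $f_j''$ is the projection of $f_j$ onto the span of the Haar functions supported in $\{|z|\ge t_M\}$. By Lemma 3.1,
$$\lambda\sum_{j>m}\|f_j\|_2^2\le2\sum_{j>m}\|Tf_j'\|_2^2+2\sum_j\|Tf_j''\|_2^2 .\tag{5.1}$$

The remaining Haar functions belong either to intervals inside $[-t_M,t_M]$ or to at most $2M$ unbounded intervals. Lemma 3.4 applies to the former. For the latter, $\|T\psi_A\|_2^2\le\|\psi_A\|_\infty^2\le2^M$. Since the $f_j$ are orthogonal, the first sum on the right of (5.1) is at most $C_M/m$, with $C_M$ independent of $L$.

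By the Cauchy–Schwarz and Jensen inequalities, the second sum is at most
$$\|\xi(Z)-\hat\xi(Y)\|_4^2\,\|(f_j'')_j\|_4^2\le16\,\|\xi(Z)\|_4^2\,\|U^L\mathbf 1_{\{|Z|\ge t_M\}}\|_4^2 .$$
This tends to zero as $M\to\infty$, uniformly in $L$, because $\sqrt\lambda\,|U^L|\le|Z|+4$. The finitely many signals with $L<M$ have finite rank. Hence $\sup_L\sum_{j>m}\|f_j\|_2^2\to0$ as $m\to\infty$, and the laws of $(Z,U^L)$ are tight in $\mathbb R\times\ell^2$.

*Step 3: (The limit attains the infimum.)* Take a weakly convergent subsequence and an almost surely convergent Skorokhod representation, with limit $(Z,U)$. The fourth moments are bounded, so the convergence also holds in $L^2$. By Step 1 and (3.1), $\mathcal J(Z,U)=\lim J_\infty^L=J_\infty$.

Realize $U$ as a Borel function of $Z$ and an independent uniform variable, and keep the decoder fixed. Some value of the uniform variable gives a deterministic encoder of cost at most $J_\infty$.

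Finally, suppose an encoder has finite rank $r$. The $r$ Gaussian observations along an orthonormal basis of its range are a sufficient statistic, so its cost is at least $J_r$. Under Assumption 4.1(a), $J_r>J_\infty$ by Theorem 4.4. □

## 6. Examples

### 6.1. A Vector Version of Witsenhausen's Counterexample

Consider a plant with initial state $(X,0)\in\mathbb R\times\mathbb R^n$, where $X$ is standard Gaussian. The first controller observes $X$ and moves the state to $(X,U_1)$. The second observes the last $n$ coordinates in standard Gaussian noise and tries to cancel the whole state. The cost is
$$\tfrac14|U_1|^2+|(X,U_1)-U_2|^2 .$$
This is $\mathbf{DT}_n$ with $\lambda=1/4$ and $\mu=1$, so Assumption 4.1(a) holds. An optimal solution exists for each $n$, and each is strictly worse than the next.

The same holds when the first observation is noisy. Replace $X$ by $X'$ and let the first controller observe $X'+W'$, with $X',W'$ independent $N(0,2)$ variables. The conditional mean of $X'$ is standard Gaussian, and the independent residual adds 1 to every optimal cost.

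### 6.2. The Multidimensional Gaussian Test Channel

Let $\mu=0$. For every $\lambda>0$, a finite bandwidth is optimal for the source $\chi_\alpha(Z)$ when $0<\alpha<1$, and none is optimal when $1<\alpha\le2$.

For the Gaussian source, Theorem 3.5 shows that $O(1+\lambda^{-1}\log\log(1/\epsilon))$ dimensions suffice to come within a small $\epsilon$ of $J_\infty$. In contrast, the information-theoretic lower bound $\min_{P\ge0}\{\lambda P+(1+P/n)^{-n}\}$ on $J_n$ approaches its own limit only at rate $1/n$ when $\lambda<1$.

### 6.3. A Uniform Source

**Corollary 6.1.** *If $X$ is uniform on $[0,1]$, $\lambda>0$ and $\mu\ge0$, then $J_n=J_\infty$ for every $n\ge7/\sqrt\lambda$.*

*Proof.* Take $\chi=F$. Since $0\le G\le1$, the slopes of $\Psi$ lie in $[0,1]$, and $\nu([0,1])\le5$. By Lemma 3.2, the intervals of level $k$ contribute at most $5\cdot2^{-k}$ in total. Taking for $\mathcal C$ all intervals of level below $m$, Lemma 3.3 bounds the rank by $2^m-1+10\cdot2^{-m}/\lambda$. If $\lambda\le5$, choose $\sqrt{5/\lambda}\le2^m<2\sqrt{5/\lambda}$. Otherwise choose $m=0$. In both cases the bound is at most $7/\sqrt\lambda$. □

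## 7. Conclusion

The existence theorem of [5] cannot be extended to LQG teams in which the designer also chooses a finite signal dimension. Two agents and a scalar Gaussian source already give a counterexample. In that example the loss from using $n$ dimensions is doubly exponentially small in $n$, and the infimum is attained in $\ell^2$ only by encoders of infinite rank.

For the Gaussian source, the lower bound uses the penalty $\mu|U-\hat U|^2$ to obtain a contraction. Whether it holds for all $\mu\ge0$ when $\lambda<1$ remains open. We have also not identified the best constants in the inner exponents of (1.1), and the upper bounds are proved only for scalar sources.

## Appendix A. Proof of Lemma 2.2

If $Q(0,u)=\infty$, then $Q(\cdot,u)\equiv\infty$. Otherwise
$$Q(x,u)=x^2-2xG(u)+Q(0,u),\tag{A.1}$$
and $\sqrt{Q(\cdot,u)}$ is 1-Lipschitz by the triangle inequality in $L^2$. Hence $\sqrt V$ is 1-Lipschitz.

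For each fixed $u$, we have $Q(X,U)\le Q(X,u)$ almost surely. Otherwise, sending $u$ on the exceptional set would lower the cost. Choose countably many $u$ that approach the infimum $V(x)$ at every rational $x$. By the Lipschitz property they approach it at every $x$, so $Q(X,U)=V(X)$ almost surely.

Subtracting $\mathbb EU$ from the signal and translating the decoder lowers the cost by $\lambda|\mathbb EU|^2$. Thus $\mathbb EU=0$. The energy bound follows from $\mathbb E\,Q(X,U)=J_n\le\sigma^2$.

By Markov's inequality, some $z_0$ satisfies both $|\chi(z_0)|\le2\sigma$ and $Q(\chi(z_0),s(z_0))\le4\sigma^2$. The Lipschitz property gives Part 2 with $u_0=s(z_0)$.

Finally, (A.1) gives $\Psi(x)=\sup_u\{xG(u)-Q(0,u)/2\}$, where $u$ ranges over the points with $Q(0,u)<\infty$. At $x=X$ the supremum is almost surely attained by $U$. This proves Part 3. □

## Appendix B. Proof of Lemma 3.2

Let $q=\gamma(A)/2$ and $U_\pm=s(Z_\pm)$, with $Z_\pm$ independent of $(Z,W)$. Put
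$$\kappa_A=\mathbb E\big[(X_+-X_-)(G(U_+)-G(U_-))\big].$$
Modify the encoder by sending $U_+$ whenever $Z\in A_-$. This encoder is randomized. Conditioning on $Z_+$ shows that its cost is at least $J_n$ with any decoder.

*Step 1: (The loss with the old decoder.)* With the decoder unchanged, the cost increases by
$$\ell_-=q\,\mathbb E[Q(X_-,U_+)-Q(X_-,U_-)].$$
Define $\ell_+$ by exchanging the signs. Lemma 2.2(1) gives $\ell_+\ge0$, and (A.1) gives $\ell_-+\ell_+=2q\kappa_A$. Hence $\ell_-\le2q\kappa_A$.

*Step 2: (The gain from updating the decoder.)* Define
$$p(y)=\mathbb E\,\eta(y-U),\qquad p_\pm(y)=\mathbb E\,\eta(y-U_\pm),$$
$$a_\pm(y)=\mathbb E\big[(\xi(Z_\pm)-\hat\xi(y))\,\eta(y-U_\pm)\big],\qquad a_0(y)=\big(\mathbb E[(X_+-X_-)\,\eta(y-U_+)],\,0\big).$$
Since $qp_+\le p$, the new output density satisfies $0<\tilde p=p+q(p_+-p_-)\le2p$.

On the modified event, the vector to be estimated is $(X_-,\sqrt\mu\,U_+)$. Under the original encoder, the estimation error has conditional mean zero. Under the modified encoder, the error of the old decoder therefore has conditional mean $q(a_+-a_--a_0)/\tilde p$. Correcting the decoder by this amount lowers the cost by $q^2\int|a_+-a_--a_0|^2/\tilde p\,dy$. This gain cannot exceed $\ell_-$, so
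$$q\int\frac{|a_+-a_--a_0|^2}{p}\,dy\le4\kappa_A .\tag{B.1}$$

*Step 3: (The Haar function.)* By the Cauchy–Schwarz inequality,
$$|a_0(y)|^2\le p_+(y)\,\mathbb E[(X_+-X_-)^2\eta(y-U_+)].$$
Using $qp_+\le p$ again, we obtain $q\int|a_0|^2/p\,dy\le\mathbb E(X_+-X_-)^2$. Since $T\psi_A=\sqrt{q/2}\,(a_+-a_-)/p$, this and (B.1) give
$$\|T\psi_A\|_2^2=\frac q2\int\frac{|a_+-a_-|^2}p\,dy\le4\kappa_A+\mathbb E(X_+-X_-)^2 .$$
By Lemma 2.2(3), $G(U_+)-G(U_-)\le\Psi''([X_-,X_+])$ almost surely. The lemma follows. □

## Appendix C. Proof of Lemma 3.4

We treat the positive half-line; the negative one is handled in the same way. Let $B_j=(t_j,t_{j+1}]$ and $w_j=j^{\alpha/2-1}$. Every dyadic interval in $(0,\infty)$ is either a tail $(t_j,\infty)$ or a dyadic subinterval of some $B_j$. Those inside $(t_L,\infty)$ contribute zero by Lemma 3.2, because $X^L$ is constant there.

*Step 1: (Lengths.)* The Gaussian hazard rate $H=F'/(1-F)$ is increasing and is comparable to $1+t$ on $[0,\infty)$. Since $\int_{B_j}H=\log2$, the number $1+t_j$ is comparable to $\sqrt j$, and $t_{j+1}-t_j\le C/\sqrt j$. Also $F'=H(1-F)$ varies by a factor of at most 2 on $B_j$. By (2.1), the oscillation of $\chi_\alpha$ on a subinterval of $B_j$ of relative probability $2^{-k}$ is therefore at most $C2^{-k}w_j$.

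*Step 2: (Growth of $\nu$.)* Here $\sigma\le1$, so Lemma 2.2 gives $-4|x|-8\le\Psi(x)\le x^2/2$. By convexity, the one-sided derivatives of $\Psi$ are at most $C(1+|x|)$ in absolute value. Thus $\nu([0,x])\le C(1+x)$ for $x\ge0$. Put $\nu_l=\nu([\chi_\alpha(t_l),\chi_\alpha(t_{l+1})])$ for $l<L$, and $\nu_l=0$ otherwise. Then
$$\sum_{l<N}\nu_l\le CN^{\alpha/2}\qquad(N\ge1).\tag{C.1}$$

*Step 3: (Bounded intervals.)* Let $l<L$. The dyadic subintervals of $B_l$ of relative probability $2^{-k}$ have disjoint images under $\chi_\alpha$. By Lemma 3.2 and Step 1, together they contribute at most $C2^{-k}w_l\nu_l$. Summing over $k\ge0$ gives $Cw_l\nu_l$.

*Step 4: (Tails.)* For $A=(t_j,\infty)$ with $j<L$, we have $Z_-\in B_j$, while $Z_+\in B_i$ with probability $2^{j-i}$ for each $i>j$. On the latter event,
$$X_+-X_-\le C(i-j+1)w_j,\qquad\nu([X_-,X_+])\le\sum_{l=j}^i\nu_l .$$
After summing over $j$, the coefficient of $\nu_l$ is at most
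$$C\sum_{j\le l}w_j\sum_{i\ge l}(i-j+1)2^{j-i}\le C\sum_{j\le l}w_j\,(l-j+1)2^{j-l}\le Cw_l .$$
The last step uses $w_j/w_l\le l/j\le l-j+1$.

The total is thus at most $C\sum_{l<L}w_l\nu_l$. By (C.1), the terms with $2^k\le l<2^{k+1}$ contribute at most $C2^{k(\alpha-1)}$. This proves the first assertion. The second follows in the same way from Step 3 with $l<M$. □

## Appendix D. Proof of Lemma 4.1

Write $\chi=\chi_\alpha$. For $|t|\le1$, the assertion follows from Lemma 2.2(2). We treat $1\le t\le2z$; for negative $t$, use the reflected interval.

Let $A=[t,t+1/t]$. By (2.1) and $\alpha\le2$, the oscillation of $\chi$ on $A$ is at most $C$. Moreover,
$$\gamma(A)\ge(t\sqrt{2\pi})^{-1}e^{-(t+1)^2/2}.\tag{D.1}$$
Put $\tau=t+1+\sqrt t$ and $a=\tau+\sqrt t$. Take $u_0$ from Lemma 2.2, so that $|u_0|\le C$. Define a strategy for $\mathbf{DT}_{n+1}$ as follows.

- The encoder sends $(u_0,a)$ if $Z\in A$, and $(s(Z),0)$ otherwise.
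- On receiving $(y,y')\in\mathbb R^n\times\mathbb R$, the decoder outputs $\big(\chi(t),(u_0,a)\big)$ if $y'>\tau$. Otherwise it outputs $\big(g(y),(h(y),0)\big)$.

When $Z\notin A$, the threshold is crossed with probability at most $e^{-\tau^2/2}$, independently of the other variables. The contribution of $\{Z\notin A\}$ to the cost therefore increases by at most
$$e^{-\tau^2/2}\,\mathbb E\big[(X-\chi(t))^2+\mu|U-u_0|^2+\mu a^2\big]\le Ct^4e^{-\tau^2/2}\le C\gamma(A).$$
Here we used (D.1) and $\tau^2/2\ge(t+1)^2/2+t^{3/2}$.

When $Z\in A$, the threshold is missed with probability at most $e^{-t/2}$. The conditional cost is then at most
$$\lambda(a^2+|u_0|^2)+C+e^{-t/2}\Big(\sup_{t'\in A}Q(\chi(t'),u_0)+\mu a^2\Big)\le\lambda a^2+C .$$

The original strategy has conditional cost $\mathbb E[V(X)\mid Z\in A]$ on this event. Comparing the two strategies gives
$$\mathbb E[V(X)\mid Z\in A]\le\lambda a^2+C+\frac{J_n-J_{n+1}}{\gamma(A)} .$$
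For large $z$, (D.1) gives $\gamma(A)\ge e^{-3z^2}$, so the last term is at most 1. Since $\sqrt V$ is 1-Lipschitz,
$$\sqrt{V(\chi(t))}\le\sqrt\lambda\,a+C\le\sqrt\lambda\,t+C\sqrt t .$$
Squaring completes the proof. □

## Appendix E. Proof of Lemma 4.3

Throughout, $z$ is sufficiently large and $n\le z$. No constant depends on $n$, $z$ or $k$.

*Step 1: (A Markov chain.)* Let $Z_0$ have law $\gamma(\cdot\mid A)$, where $A=[z,z+1/z]$. Given $Z_k$, put
$$X_k=\chi_\alpha(Z_k),\qquad U_k=s(Z_k),\qquad Y_k=U_k+W_k,$$
where $W_k$ is a fresh copy of $W$. Then draw $Z_{k+1}$ from $\pi_{Y_k}$. This is the two-block Gibbs sampler for $(Z,Y)$, so it leaves $\gamma$ invariant. Consequently, the law of every $Z_k$ is at most $\gamma/\gamma(A)$.

It follows that the almost sure statements of Lemma 2.2 hold along the chain. By (D.1), it also follows that
$$\mathbb P\{|Z_k|>t\}\le e^{-t^2/4}\qquad(t\ge2z).$$
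Define
$$x_k=\|Z_k\|_2,\qquad e_k=\mathbb E|Y_k|^2,\qquad d_k=\|Y_k-h(Y_k)\|_2,\qquad r_k=\mathbb E\,\rho(Y_k).$$
Use Lemma 4.1 on $\{|Z_k|\le2z\}$, and the bound $V(\chi_\alpha(t))\le C(1+|t|)^4$ from Lemma 2.2 elsewhere. This gives
$$x_k\le Cz,\qquad\mathbb EV(X_k)\le\lambda x_k^2+Cz^{3/2},\qquad\mathbb E[V(X_k)^2]\le Cz^4 .$$
Since $\lambda|U_k|^2\le V(X_k)$, we have $\mathbb E|Y_k|^4\le Cz^4$. The lower bound on $\Lambda$ then yields
$$r_k+d_k^2\le e_k+C\le Cz^2 .\tag{E.1}$$

Now $e_k=\mathbb E|U_k|^2+n$, and $\|U_k-h(Y_k)\|_2$ differs from $d_k$ by at most $\sqrt n$. Expanding $\mathbb EV(X_k)=\mathbb E\,Q(X_k,U_k)$ therefore gives
$$\lambda e_k+\mu d_k^2+\|X_k-g(Y_k)\|_2^2\le\lambda x_k^2+Cz^{3/2}.\tag{E.2}$$

In Steps 2–4 we find an index $K$ such that
$$r_K\ge cz^2,\qquad e_K-r_K\le Cz^{2-\beta}.\tag{E.3}$$

*Step 2: (Heavier tails.)* Suppose Assumption 4.1(b) holds. Since $x_0\le z+1$, (E.2) gives $e_0\le z^2+Cz^{3/2}$ and $\|X_0-g(Y_0)\|_2\le Cz$. By (2.1), Jensen's inequality and Lemma 4.2(2), we have $|g(y)|\le(2+\sqrt{\rho(y)})^\alpha$. Since $X_0\ge z^\alpha$ and $\alpha\le2$,
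$$z^\alpha-Cz\le\mathbb E|g(Y_0)|\le(2+\sqrt{r_0})^\alpha .$$
Thus $r_0\ge z^2-Cz^{3-\alpha}$, and (E.3) holds with $K=0$ and $\beta=\min\{1/2,\alpha-1\}$.

*Step 3: (Contraction in the Gaussian case.)* Suppose Assumption 4.1(a) holds. Put $\varepsilon=z^{7/4}$ and $\theta=2\lambda/\mu<1$. By Lemma 4.2(2) and (E.1), $x_{k+1}^2\le(1+\sqrt{r_k})^2\le r_k+Cz$. So (E.2) implies
$$\lambda e_{k+1}+\mu d_{k+1}^2\le\lambda r_k+C\varepsilon .\tag{E.4}$$

Lemma 4.2(4), applied conditionally on $U_k$, gives
$$\mathbb E|Y_{k+1}-h(Y_k)|^2=\mathbb E\,v(Y_k)+n\le\sqrt n\,(d_k+\sqrt n)+n\le Cz^{3/2}.$$
By the triangle inequality, $\|Y_k-h(Y_{k+1})\|_2\le d_k+d_{k+1}+Cz^{3/4}$. Apply Lemma 4.2(3) with $y'=Y_k$ and $y=Y_{k+1}$, and take expectations. The result is
$$r_k-r_{k+1}\le2d_kd_{k+1}+d_{k+1}^2+C\varepsilon .\tag{E.5}$$

From (E.1) and (E.4), $(\lambda+\mu)d_{k+1}^2\le\lambda(r_k-r_{k+1})+C\varepsilon$. Together with (E.5), this gives $d_{k+1}^2\le\theta d_kd_{k+1}+C\varepsilon$. Hence $d_{k+1}\le\theta d_k+C\sqrt\varepsilon$, and so
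$$d_k\le\theta^kd_0+C\sqrt\varepsilon .\tag{E.6}$$

Let $K$ be the least positive integer with $\theta^{K-1}\le1/z$. Then $K\le C\log z$ and $d_{K-1},d_K\le C\sqrt\varepsilon$. By (E.4) and (E.5),
$$e_K-r_K\le r_{K-1}-r_K+C\varepsilon\le C\varepsilon .$$
This is the second part of (E.3), with $\beta=1/4$.

*Step 4: (The chain remains at scale $z$.)* Still in the Gaussian case, Lemma 4.2(2) gives $\|g(Y_0)\|_2\le\sqrt{r_0}$. By (E.1) and (E.2),
$$\lambda r_0+(\lambda+\mu)d_0^2\le\lambda x_0^2-(x_0-\sqrt{r_0})_+^2+C\varepsilon\le\frac\lambda{1-\lambda}r_0+C\varepsilon ,$$
where the last inequality follows by maximizing over $x_0\ge0$. The middle expression is nonnegative and $x_0\ge z$. We therefore obtain
$$\sqrt{r_0}\ge(1-\sqrt\lambda)z-C\sqrt\varepsilon,\qquad d_0^2\le\frac{\lambda^2}{(1-\lambda)(\lambda+\mu)}\,r_0+C\varepsilon .\tag{E.7}$$

Sum (E.5) over $0\le k<K$, and use (E.6) and (E.7):
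$$r_0-r_K\le\frac{2\theta+\theta^2}{1-\theta^2}\,d_0^2+Cz\sqrt\varepsilon+CK\varepsilon
\le\frac{4\lambda^3}{(1-\lambda)(\mu^2-4\lambda^2)}\,r_0+Cz^{15/8}.$$
The coefficient of $r_0$ on the right is less than 1 exactly when $(1-\lambda)\mu^2>4\lambda^2$, which is our assumption. The first inequality in (E.7) now gives $r_K\ge cz^2$. This completes the proof of (E.3).

*Step 5: (Choosing a point.)* In both cases, (E.1) and (E.3) give $\mathbb E|Y_K|^2\ge cz^2$. Since $\mathbb E|Y_K|^4\le Cz^4$, the Paley–Zygmund inequality shows that $|Y_K|\ge cz$ with probability at least some constant $c_0>0$.

The random variable
$$|Y_K-h(Y_K)|^2+\big(2\Lambda(Y_K)+\sigma^2/\lambda\big)$$
is a sum of two nonnegative terms. Its mean is $e_K-r_K+\sigma^2/\lambda\le Cz^{2-\beta}$. By Markov's inequality, outside an event of probability $c_0/2$, this variable is at most $Cz^{2-\beta}$ and also $|Y_K|\le Cz$. Some value of $Y_K$ therefore satisfies all the required bounds. □
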